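\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\Pa}{\mathcal P_\alpha}
\newcommand{\Wa}{\mathcal W_\alpha}
\newcommand{\Wb}{\overline{\mathcal W}}
\newcommand{\Law}{\mathcal L^1}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{assu}{Assumption}

\title{Well-posedness of the stochastic moments dynamics:
a corrected statement and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic moments dynamics of Germain and Monmarché is a singular
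conditional McKean--Vlasov equation, designed to add noise to a Wasserstein
gradient descent. Their main result is its strong well-posedness up to an
explosion time. As printed, this result is false: we give elementary
counterexamples to both existence and uniqueness. We add a growth condition on
the local Lipschitz constants, which holds in all their explicit examples and
whose exponent cannot be increased. We then obtain the whole conclusion from
one weighted Itô estimate and Gronwall's lemma. The same two ingredients give
propagation of chaos.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A gradient descent over probability measures may be trapped near a local
minimizer. To let it escape, Germain and Monmarché \cite{GM} fix an observable
$f\in\mathcal C^2(\R^d,\R^p)$ and build a perturbation under which the moments
$\mu_t(f)$ diffuse with prescribed drift $a$ and diffusion coefficient $s$.
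Adding it to a McKean--Vlasov equation with coefficients $\tilde b,\tilde\sigma$
gives the stochastic moments dynamics (SMD)
\begin{equation}\label{eq:SMD}
\dd X_t=(\tilde b+b)(X_t,\mu_t)\,\dd t+\tilde\sigma(X_t,\mu_t)\,\dd W_t
+\sigma(X_t,\mu_t)\,\dd W^0_t\,.
\end{equation}
Here $\mu_t$ is the law of $X_t$ given the common noise $W^0$ and, with
$G(\mu)=\mu(\na f^T\na f)$,
\begin{equation}\label{eq:coeff}
\begin{aligned}
\sigma(x,\mu)&=\na f(x)\,v(\mu), & v(\mu)&=G(\mu)^{-1}s(\mu(f)),\\
b(x,\mu)&=\na f(x)\,u(\mu), & u(\mu)&=G(\mu)^{-1}
\big[a(\mu(f))-\tfrac12\mu(\sigma\sigma^T(\cdot,\mu):\na^2f)\big].
\end{aligned}
\end{equation}
The main result of that work, \cite[Proposition 14]{GM}, asserts that
\eqref{eq:SMD} has a unique strong solution until $\mu_t$ reaches a singularity
of the coefficients or leaves every Wasserstein ball. Our objective is a short
proof of this conclusion.

This cannot be achieved under the printed hypotheses, because they do not imply
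it (see Section~\ref{sec:counter}). The argument in \cite[Section 4.1]{GM}
truncates the coefficients in both the measure and the position. It then uses
that the solutions of two truncated equations agree until the particle or its
law leaves the smaller domain. However, the conditional law averages over all
particles, including those which have already left, and through it the
truncation affects those which have not. That local Lipschitz continuity does
not ensure uniqueness for McKean--Vlasov equations was shown by Scheutzow
\cite{Sch}. We therefore add one hypothesis, Assumption~\ref{assu:new}. With it
we prove the conclusion of \cite[Proposition 14]{GM} in full, with the same
explosion time, the same initial conditions, and all three classes of
observables.

The general results that we know of do not cover this situation. With common
noise, well-posedness holds for Lipschitz \cite{CD} or globally monotone
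\cite{KNRS} coefficients. Without common noise, local conditions are treated in
\cite{Erny,HHL,LGGY} by means of exponential moments or additional structure.
Maximal weak solutions are built in \cite{HLS}, where uniqueness requires
either a Lipschitz constant in $x$ that is independent of the position, or a
drift which factorizes through the diffusion matrix. In \eqref{eq:SMD} the
noise may be degenerate and superlinear, and only polynomial moments are
available.

The device that we use is to multiply the distance between two solutions by a
large power of their size. It is borrowed from the work of Fournier and
Heydecker on the Landau equation \cite{FH}; distances weighted by a Lyapunov
function also appear in \cite{HMS}. The other tools are classical: a stopping
argument in the manner of Lenglart \cite{Len}, Tonelli's approximation by a
time delay (compare the frozen laws of \cite{HHL,LGGY}), and synchronous
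coupling \cite{Szn}. Together they remove the truncation in position, along
with the cut-off functions and the double limit of \cite{GM}. No compactness
argument or exponential moment is needed, and no well-posedness theorem for
McKean--Vlasov equations is invoked.

\subsection{Derivation of the estimate}

Let us describe the mechanism informally, without noise or interaction. Take two
solutions of $\dot x=B(x)$, where $x\cdot B(x)\le C-c|x|^{2+\theta}$ and the
Lipschitz constant of $B$ grows like $|x|^\theta$. With
$w^2=1+|x|^2+|y|^2$, we have, for some constants $K,C',c'>0$,
\[
\frac{\dd}{\dd t}\ln|x-y|\le Kw^\theta,\qquad
\frac{\dd}{\dd t}\ln w\le C'-c'w^\theta .
\]
The solutions can separate quickly only where they are quickly pulled back. If
$mc'\ge\alpha K$, then $|x-y|^\alpha w^m$ grows at a bounded rate.
Lemma~\ref{lem:key} is this computation with the Itô terms included.

\subsection{Overview of the work}

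Section~\ref{sec:background} fixes the probabilistic setting. The assumptions
and results are stated in Section~\ref{sec:results} and proven in
Section~\ref{sec:proofs}, except for a routine verification placed in the
appendix. Section~\ref{sec:counter}, on which the proofs do not depend,
contains the counterexamples.

\subsection{General notations}

We write $\jb x=(1+|x|^2)^{1/2}$. Matrices carry the Hilbert--Schmidt product
$A:B$ and its norm. The Jacobian $\na f$ is a $d\times p$ matrix, and
$A:\na^2f=(A:\na^2f_j)_{j\le p}$. For $r\ge0$, $\Lip(r)$ is the class of
functions $g$ such that
\[
|g(x)-g(y)|\le C(\jb x^r+\jb y^r)|x-y|
\]
for some $C$. The set $\Pa$ of probability measures on $\R^d$ with
$m_\alpha(\mu):=\mu(|\cdot|^\alpha)<\infty$ is complete and separable for the
Wasserstein distance $\Wa$ \cite{Vil}, and we set $\Wb=1\wedge\Wa$. All
processes are indexed by $[0,T]$. We use the convention
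$\inf\emptyset=\infty$, and $[0,\rho]$ stands for $[0,\rho\wedge T]$.

\section{On conditional laws and random coefficients}\label{sec:background}

We work on the canonical set-up of \cite{CD,GM}. The space
$(\Omega,\F,\PP)$ is the usual augmentation of the product of two filtered
spaces satisfying the usual conditions. The first,
$(\Omega^0,\F^0,\PP^0)$, carries the $p$-dimensional Brownian motion $W^0$.
The second, $(\Omega^1,\F^1,\PP^1)$, carries the $d$-dimensional Brownian
motion $W$ and the $\mathcal F^1_0$-measurable variable $X_0$. Integration in
$\omega^1$ alone is denoted by $\E^1$, and $\F^{W^0}$, $\F^{X_0,W,W^0}$ are
augmented natural filtrations.

A \emph{flow} is a continuous $\F$-adapted process with values in $\Pa$. Let $X$
be continuous and adapted, with $\E\sup_t|X_t|^\alpha<\infty$, and let
$\Law(X_t)(\omega^0)$ be the law of $X_t(\omega^0,\cdot)$. By Fubini's theorem
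and dominated convergence, $\Law(X)$ is an $\F^0$-adapted flow, and it is
$\F^{W^0}$-adapted if $X$ is $\F^{X_0,W,W^0}$-adapted (see
\cite[Section 2.1.3]{CD}). For two such processes,
\begin{equation}\label{eq:coupling}
\Wa\big(\Law(X_t),\Law(Y_t)\big)^\alpha\le\E^1|X_t-Y_t|^\alpha .
\end{equation}
Since $\Law$ is computed at fixed $\omega^0$, it commutes with stopping at an
$\F^0$-stopping time.

The only existence theorem that we use concerns ordinary SDEs.

\begin{prop}[{\cite[Theorem 3.1.1]{LR}}]\label{prop:SDE}
Consider an SDE driven by a Brownian motion, with progressively measurable
coefficients $B_t(x),\Sigma_t(x)$. Suppose that, uniformly in $(t,\omega)$, they
are bounded and Lipschitz in $x$ on each ball and satisfy
$x\cdot B_t(x)+|\Sigma_t(x)|^2\le C\jb x^2$. Then each initial condition gives
a unique continuous adapted solution on $[0,T]$.
\end{prop}

Uniqueness also holds up to any stopping time $\rho$, as one sees by
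multiplying the coefficients by $\mathbf 1_{t\le\rho}$.

\section{Well-posedness of the stochastic moments dynamics}\label{sec:results}

The first three assumptions are those of \cite{GM}.

\begin{assu}\label{assu:f}
The function $f\in\mathcal C^2(\R^d,\R^p)$ is of one of the following types.
\begin{enumerate}
\item[(A.1)] Its components are polynomials of degree at most $2$. Then $\alpha=2$.
\item[(A.2)] $f$, $\na f$ and $\na^2f$ are bounded and Lipschitz. Then $\alpha=2$.
\item[(A.3)] $f\in\Lip(\alpha_1)$, $\na f\in\Lip(\alpha_2)$ and
$\na^2f\in\Lip(\alpha_3)$. Then
$\alpha=\max(\alpha_1+1,\,2\alpha_2+\alpha_3+3)$.
\end{enumerate}
\end{assu}

\begin{assu}\label{assu:as}
For some $\mathcal S\subset\R^p$, the maps $a:\R^p\to\R^p$ and
$s:\R^p\to\R^{p\times p}$ are bounded and Lipschitz on
$\{z:|z|<K,\ d(z,\mathcal S)>\varepsilon\}$ for all $K,\varepsilon>0$.
\end{assu}

In the next two assumptions, the inequalities are required for each $M$, with
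positive constants $c,C,k$ that may depend on $M$, for all $x,y\in\R^d$ and all
$\mu,\nu\in\{m_\alpha\le M\}$.

\begin{assu}\label{assu:tilde}
The maps $\tilde b,\tilde\sigma$ satisfy (B.1), and one of (B.2) and (B.2').
\begin{enumerate}
\item[(B.1)] They are Lipschitz on bounded subsets of $\R^d\times\Pa$.
\item[(B.2)] $|\tilde b(x,\mu)|^2+|\tilde\sigma(x,\mu)|^2\le C\jb x^\alpha$.
\item[(B.2')] For some fixed $q>\alpha$,
\[
|\tilde\sigma(x,\mu)|^2\le C\jb x^\alpha,\qquad
|\tilde b(x,\mu)|\le C\jb x^q,\qquad
x\cdot\tilde b(x,\mu)\le C-c|x|^q .
\]
\end{enumerate}
Set $\theta=0$ in case (B.2) and $\theta=q-2$ in case (B.2').
\end{assu}

In \cite{GM}, the first exponent in (B.2') is a number $2\beta\le\alpha$, so the
condition above is slightly less restrictive. The additional hypothesis is the
following.

\begin{assu}\label{assu:new}\leavevmode
\begin{enumerate}
\item[(B.3)] Each of the quantities
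\[
(x-y)\cdot\big(\tilde b(x,\mu)-\tilde b(y,\mu)\big),\quad
|\tilde\sigma(x,\mu)-\tilde\sigma(y,\mu)|^2,\quad |\na f(x)-\na f(y)|^2
\]
is at most $C(\jb x^\theta+\jb y^\theta)|x-y|^2$.
\item[(B.4)] $|\tilde b(x,\mu)-\tilde b(x,\nu)|
+|\tilde\sigma(x,\mu)-\tilde\sigma(x,\nu)|\le C\jb x^k\,\Wa(\mu,\nu)$.
\end{enumerate}
\end{assu}

The condition on $\na f$ is automatic under (A.1) and (A.2). It is also
automatic under (A.3) with (B.2'), since then $2\alpha_2\le\alpha-3<\theta$. The
conditions on $\tilde b,\tilde\sigma$ hold for the granular media equation with
a Lipschitz interaction force and a confining potential such that
$\na^2U\ge-C\jb x^\theta I$. This includes the double well, and hence all the
examples of \cite[Sections 6 and 7]{GM}. Section~\ref{sec:counter} shows that
(B.4) cannot be dropped, and that no larger exponent than $\theta$ is
admissible in (B.3).

\begin{defi}[Solution up to a stopping time]
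Let $\rho$ be an $\F^0$-stopping time. A solution on $[0,\rho]$ is a continuous
$\F$-adapted process $X$, started at $X_0$ and stopped at $\rho$, such that
$\E\sup_t|X_t|^\alpha<\infty$ and \eqref{eq:SMD} holds on $[0,\rho]$ with
$\mu=\Law(X)$. It is strong if it is $\F^{X_0,W,W^0}$-adapted and $\rho$ is an
$\F^{W^0}$-stopping time.
\end{defi}

Explosion is defined through the sets
\[
\Lambda^M=\Big\{\mu\in\Pa:\ m_\alpha(\mu)<M,\ \ d(\mu(f),\mathcal S)>\tfrac1M,\ \
\det G(\mu)>\tfrac1M\Big\},\qquad M=1,2,\dots
\]

\begin{prop}[Well-posedness]\label{prop:main}
Let Assumptions \ref{assu:f}--\ref{assu:new} hold, and let $X_0$ have moments
of all orders.
\begin{enumerate}
\item For each $M$ there is a strong solution $X^M$ on $[0,\tau^M]$, where
$\tau^M=\inf\{t:\Law(X^M_t)\notin\Lambda^M\}$. The supremum of $|X^M|$, and
those of the coefficients of \eqref{eq:SMD} over $[0,\tau^M)$, have moments of
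all orders.
\item Every solution on an interval $[0,\rho]$ coincides with $X^M$ on
$[0,\rho\wedge\tau^M]$. Moreover $\tau^M\le\tau^{M+1}$.
\end{enumerate}
Thus the $X^M$ are the stopped versions of a single process, which is the
unique strong solution of \eqref{eq:SMD} up to the explosion time
$\tau=\lim_M\tau^M$.
\end{prop}

The proof has three steps.
\begin{enumerate}
\item The coefficients are extended from $\Lambda^M$ to all of $\Pa$, leaving
the position untouched.
\item The weighted estimate compares the solutions of the ordinary SDEs
obtained by plugging two given flows into these coefficients.
\item Gronwall's lemma closes the estimate. Applied to delayed equations it
gives existence, and applied to two solutions it gives uniqueness.
\end{enumerate}

The same argument yields the particle approximation. Let $(X_0^i,W^i)_{i\ge1}$
be independent copies of $(X_0,W)$ on $(\Omega^1,\F^1,\PP^1)$. The system of $N$
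particles consists of the $N$ equations \eqref{eq:SMD} driven by
$(X_0^i,W^i,W^0)$, with $\mu_t$ replaced by the empirical measure $\pi^N_t$.
This is an ordinary SDE with locally Lipschitz coefficients. It is defined up
to the limit $\tau^{(N)}$ of the exit times of $\pi^N$ from the sets $\Lambda^M$.

\begin{prop}[Propagation of chaos]\label{prop:PoC}
In the setting of Proposition~\ref{prop:main}, let $\mu$ be the conditional law
of the solution. For all $t_1\in[0,T]$ and $\delta>0$, as $N\to\infty$,
\[
\PP\big(\tau^{(N)}\le t_1<\tau\big)
+\PP\Big(t_1<\tau\wedge\tau^{(N)},\ \sup_{t\le t_1}\Wa(\pi^N_t,\mu_t)\ge\delta\Big)
\longrightarrow0 .
\]
\end{prop}

Dividing by $\PP(\tau>t_1)$ gives the conclusion of
\cite[Proposition 17]{GM}.\footnote{Its first limit is printed with the event
$\{\tau^{(N)}\le\tau\}$, but the proof there concerns
$\{\tau^{(N)}\le t_1\}$, as here.}

\section{Proofs of Section \ref{sec:results}}\label{sec:proofs}

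\subsection{Proof of Proposition \ref{prop:main}}

Fix $M$. Constants may depend on $M$, $T$, the coefficients and the law of
$X_0$. We start from the following consequence of Hölder's inequality, which
corresponds to \cite[Lemma 18]{GM} and is proven in the appendix.

\begin{lem}\label{lem:uv}
The set $\Lambda^M$ is open, and $u,v$ are bounded and Lipschitz on it. Moreover
$|\na f(x)|^2\le C\jb x^\alpha$.
\end{lem}

This allows us to remove the singularities.

\begin{lem}\label{lem:ext}
There are maps $B,\Sigma$ on $\R^d\times\Pa$, equal to $\tilde b+b$ and
$(\tilde\sigma,\sigma)$ on $\R^d\times\Lambda^M$ and Lipschitz on each set
$\{|x|\le K\}\times\Pa$, with the following property. For some $c,C,k>0$, and
for each $m\ge1$ some $C_m$, we have for all $x,y,\mu,\nu$
\begin{gather}
|B(x,\mu)|+|\Sigma(x,\mu)|\le C\jb x^k,\label{eq:growth}\\
x\cdot B(x,\mu)+m|\Sigma(x,\mu)|^2\le C_m\jb x^2-c\jb x^{2+\theta},\label{eq:coer}\\
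(x-y)\cdot\Delta B+\alpha|\Delta\Sigma|^2\le
C(\jb x^\theta+\jb y^\theta)|x-y|^2+C\jb y^{2k}\,\Wb(\mu,\nu)^2,\label{eq:mono}
\end{gather}
where $\Delta B=B(x,\mu)-B(y,\nu)$ and $\Delta\Sigma=\Sigma(x,\mu)-\Sigma(y,\nu)$.
\end{lem}

\begin{proof}
Extend $u,v$ to bounded Lipschitz maps on $\Pa$: for an $L$-Lipschitz entry $g$,
take McShane's extension $\inf_{\nu\in\Lambda^M}[g(\nu)+L\Wa(\cdot,\nu)]$ and
clip it at $\pm\sup|g|$. (If $\Lambda^M$ is empty, take $u=v=0$.) Let $\hat\mu$
be the image of $\mu$ under $x\mapsto x/\max\big(1,(m_\alpha(\mu)/M)^{1/\alpha}\big)$.
Then $m_\alpha(\hat\mu)\le M$, and $\hat\mu=\mu$ on $\Lambda^M$. The radial
retraction onto a ball of a normed space is $2$-Lipschitz. Applied in
$L^\alpha$ to an optimal coupling, this gives
$\Wa(\hat\mu,\hat\nu)\le2\Wa(\mu,\nu)$. Set
\[
B(x,\mu)=\tilde b(x,\hat\mu)+\na f(x)u(\mu),\qquad
\Sigma(x,\mu)=\big(\tilde\sigma(x,\hat\mu),\ \na f(x)v(\mu)\big).
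\]
The Lipschitz property and \eqref{eq:growth} follow from
Assumption~\ref{assu:tilde} and Lemma~\ref{lem:uv}.

For $\mu=\nu$, \eqref{eq:mono} follows from (B.3). By (B.4), with $k$ large
enough, replacing $(y,\mu)$ by $(y,\nu)$ changes $B$ and $\Sigma$ by at most
$C\jb y^k\Wa(\mu,\nu)$. By \eqref{eq:growth}, the change is then also at most
$C\jb y^k\Wb(\mu,\nu)$. Young's inequality gives \eqref{eq:mono} in general.

Under (B.2'), both $|x\cdot\na f(x)u|$ and $|\Sigma|^2$ are at most
$C\jb x^\alpha$ with $\alpha<q=2+\theta$, so the coercivity of $\tilde b$ gives
\eqref{eq:coer}. Under (B.2) we have $\theta=0$, and (B.3) with $y=0$ bounds
both $x\cdot B$ and $|\Sigma|^2$ from above by $C\jb x^2$. Then \eqref{eq:coer}
holds with $c=1$.
\end{proof}

Given a flow $\mu$, Proposition~\ref{prop:SDE} provides a unique solution
$X[\mu]$, started at $X_0$, of
\[
\dd X_t=B(X_t,\mu_t)\,\dd t+\Sigma(X_t,\mu_t)\,\dd(W,W^0)_t\,.
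\]
It is $\F^{X_0,W,W^0}$-adapted if $\mu$ is. The next lemma is the main estimate.

\begin{lem}\label{lem:key}
For each $r>0$, $\E\sup_t|X[\mu]_t|^r$ is bounded uniformly over all flows
$\mu$. Moreover there are $C,\ell$ such that, for all flows $\mu,\nu$ and all
$\F$-stopping times $\kappa\le T$,
\begin{equation}\label{eq:key}
\E|X_\kappa-Y_\kappa|^\alpha\le
C\,\E\int_0^\kappa w_t^\ell\;\Wb(\mu_t,\nu_t)^\alpha\,\dd t,
\end{equation}
where $X=X[\mu]$, $Y=X[\nu]$ and $w=(1+|X|^2+|Y|^2)^{1/2}$.
\end{lem}

\begin{proof}
Let $U$ be an Itô process with drift $\beta$ and diffusion matrix $\gamma$, let
$\varphi$ be $|U|$ or $\jb U$, and let $m\ge2$. By Itô's formula, $\varphi^m$ has
\begin{equation}\label{eq:ito}
\text{drift}\le m\varphi^{m-2}\big(U\cdot\beta+\tfrac m2|\gamma|^2\big),\qquad
|\text{diffusion coefficient}|\le m\varphi^{m-1}|\gamma| .
\end{equation}
With \eqref{eq:coer}, this shows that $e^{-mC_mt}\jb{X_t}^m$ is a nonnegative
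local supermartingale. Hence
$\PP(\sup_t\jb{X_t}\ge R)\le e^{mC_mT}\E\jb{X_0}^m/R^m$. As $m$ is arbitrary,
the first claim follows.

Now let $Z=X-Y$, $\Gamma^2=|\Sigma(X,\mu)|^2+|\Sigma(Y,\nu)|^2$ and
$\Phi=|Z|^\alpha w^m$. Apply \eqref{eq:ito} to $|Z|^\alpha$ and to
$w^m=\jb{(X,Y)}^m$. The rate of their covariation is at most
\[
\alpha m|Z|^{\alpha-1}w^{m-1}|\Delta\Sigma|\,\Gamma\le
\tfrac{\alpha^2}2|Z|^{\alpha-2}w^m|\Delta\Sigma|^2
+\tfrac{m^2}2|Z|^\alpha w^{m-2}\Gamma^2 .
\]
The drift of $\Phi$ is therefore at most
\[
\alpha|Z|^{\alpha-2}w^m\big[Z\cdot\Delta B+\alpha|\Delta\Sigma|^2\big]
+m|Z|^\alpha w^{m-2}\big[X\cdot B(X,\mu)+Y\cdot B(Y,\nu)+m\Gamma^2\big].
\]
Write $\Wb=\Wb(\mu,\nu)$. By \eqref{eq:mono}, the first bracket is at most
$Kw^\theta|Z|^2+K(w^k\Wb)^2$. By \eqref{eq:coer} and
$\max(\jb X,\jb Y)\ge w/\sqrt2$, the second is at most
$2C_mw^2-c'w^{2+\theta}$. The constants $K$ and $c'>0$ \emph{do not depend on}
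$m$, so we may choose $m=\max(2,\alpha K/c')$. The total coefficient of
$w^\theta\Phi$ is then nonpositive. Since
$|Z|^{\alpha-2}(w^k\Wb)^2\le|Z|^\alpha+(w^k\Wb)^\alpha$, we are left with
\[
\text{drift of }\Phi\ \le\ C\Phi+Cw^\ell\,\Wb^{\,\alpha},\qquad \ell=m+\alpha k .
\]
Thus $e^{-Ct}\Phi_t-C\int_0^tw^\ell\,\Wb^{\,\alpha}$ is a local supermartingale
started at $0$. Localization, Fatou's lemma and $\Phi\ge|Z|^\alpha$ give
\eqref{eq:key}.
\end{proof}

Because of the common noise, the factor $w^\ell$ is still random after averaging
over $\omega^1$. We therefore use Gronwall's lemma in the following form.

\begin{lem}\label{lem:gron}
In a given filtration, let $D,H,\eta$ be nonnegative continuous adapted
processes with $D_0=0$, and let $\rho$ be a stopping time. Suppose that
\[
\E D_\kappa\le\E\int_0^\kappa H_t(D_t+\eta_t)\,\dd t
\]
for all stopping times $\kappa\le\rho\wedge T$. Then, for all $\delta,R>0$,
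\[
\PP\Big(\sup_{[0,\rho]}D\ge\delta\Big)\le\frac{\E\sup_tH_t}R
+\frac{Re^{RT}}\delta\,\E\int_0^T\eta_t\,\dd t .
\]
In particular, $\sup_{[0,\rho]}D\to0$ in probability along any sequence of such
data for which $\E\sup_tH_t$ is bounded and $\E\int_0^T\eta\to0$.
\end{lem}

\begin{proof}
Let $\kappa=\rho\wedge T\wedge\inf\{t:D_t\ge\delta\text{ or }H_t\ge R\}$. The
function $g(t)=\E D_{t\wedge\kappa}$ is bounded by $\delta$ and satisfies
$g(t)\le R\int_0^tg+R\,\E\int_0^T\eta$. Hence
$\E D_\kappa\le Re^{RT}\E\int_0^T\eta$. If $\sup_{[0,\rho]}D\ge\delta$ and
$\sup_tH_t<R$, then $D_\kappa=\delta$. Markov's inequality concludes.
\end{proof}

In the proof below, Lemma~\ref{lem:gron} is used in the filtration $\F^0$. When
$\mu,\nu$ are $\F^0$-adapted and $\kappa$ is an $\F^0$-stopping time,
\eqref{eq:key} reads, by Fubini's theorem,
\begin{equation}\label{eq:cond}
\E D_\kappa\le\E\int_0^\kappa H_t\,\Wb(\mu_t,\nu_t)^\alpha\,\dd t,\qquad
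D=\E^1\big|X[\mu]-X[\nu]\big|^\alpha,\quad H=C\,\E^1w^\ell .
\end{equation}
By the moment bound of Lemma~\ref{lem:key}, $D$ and $H$ are continuous, and
$\E\sup_tH_t$ is bounded uniformly in $\mu,\nu$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Existence.} For $n\ge1$, define, successively on intervals of length $1/n$,
\[
Y^n=X[\nu^n],\qquad \mu^n=\Law(Y^n),\qquad \nu^n_t=\mu^n_{(t-1/n)^+}\,.
\]
These flows are $\F^{W^0}$-adapted. Let $\eta^n=\Wa(\nu^n,\mu^n)^\alpha$. By
\eqref{eq:coupling}, \eqref{eq:growth}, the moment bound and the
Burkholder--Davis--Gundy inequality,
\[
\E\eta^n_t\le\E\big|Y^n_t-Y^n_{(t-1/n)^+}\big|^\alpha\le Cn^{-\alpha/2}.
\]
Apply \eqref{eq:cond} to the pair $(\nu^n,\nu^{n'})$, for which
$\Wb(\nu^n,\nu^{n'})^\alpha\le3^\alpha(D+\eta^n+\eta^{n'})$. By
Lemma~\ref{lem:gron} and \eqref{eq:coupling}, $(\mu^n)$ is Cauchy in probability
in $\mathcal C([0,T],\Pa)$. Its limit $\mu$ is an $\F^{W^0}$-adapted flow.

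Next apply \eqref{eq:cond} and Lemma~\ref{lem:gron} to the pair $(\nu^n,\mu)$,
with $\eta=\Wb(\nu^n,\mu)^\alpha$. Here $\E\int_0^T\eta\to0$ by bounded
convergence, so $\mu^n$ also converges to $\Law(X[\mu])$. Thus $X:=X[\mu]$
satisfies
\[
\Law(X)=\mu .
\]
The exit time $\tau^M$ of $\mu$ from the open set $\Lambda^M$ is an
$\F^{W^0}$-stopping time. Before it, $B$ and $\Sigma$ are the coefficients of
\eqref{eq:SMD}. Hence $X^M=X_{\cdot\wedge\tau^M}$, whose flow is
$\mu_{\cdot\wedge\tau^M}$, is a strong solution on $[0,\tau^M]$. The claims on
moments follow from Lemma~\ref{lem:key} and \eqref{eq:growth}.

\medskip
\emph{Uniqueness.} Let $Y$ be a solution on $[0,\rho]$, let $\nu=\Law(Y)$, and
let $e$ be the exit time of $\nu$ from $\Lambda^M$. On $[0,\rho\wedge e]$ we
have $Y=X[\nu]$, by uniqueness for ordinary SDEs. Since $\rho\wedge e$ depends
only on $\omega^0$, we also have $\nu=\Law(X[\nu])$ on this interval, and
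therefore $\Wb(\mu,\nu)^\alpha\le D$ there, with $D$ as in \eqref{eq:cond}.
Lemma~\ref{lem:gron} with $\eta=0$ gives $X=Y$ and $\mu=\nu$ on
$[0,\rho\wedge e]$.

If $e\le\rho$, then either $e=\infty$ or $\mu_e=\nu_e\notin\Lambda^M$, so
$\tau^M\le e$. In all cases, then, $\rho\wedge\tau^M\le\rho\wedge e$, and
$Y=X^M$ on $[0,\rho\wedge\tau^M]$. Finally, for $Y=X^{M+1}$ and
$\rho=\tau^{M+1}$, the inclusion $\Lambda^M\subset\Lambda^{M+1}$ gives
$e\le\rho$, whence $\tau^M\le e\le\tau^{M+1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:PoC}}

\begin{proof}
Fix $M$, and keep $B,\Sigma,X,\mu$ from the previous proof. By
Proposition~\ref{prop:SDE}, the particle system $(Y^i)_{i\le N}$ with
coefficients $B,\Sigma$ exists on $[0,T]$. Its empirical measure $\pi$ coincides
with $\pi^N$ until it leaves $\Lambda^M$.

The process $X$ is a measurable function of $(X_0,W,W^0)$. Let $\bar X^i$ be the
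same function of $(X_0^i,W^i,W^0)$, and let $\bar\pi$ be the empirical measure
of $\bar X^1,\dots,\bar X^N$. For almost every $\omega^0$, the paths $\bar X^i$
are independent with the law of $X(\omega^0,\cdot)$. By the strong law of large
numbers, their empirical measure on $\mathcal C([0,T],\R^d)$ converges weakly
and with its moment of order $\alpha$, hence in Wasserstein distance
\cite[Theorem 6.9]{Vil}. Thus $\sup_t\Wa(\bar\pi_t,\mu_t)\to0$ almost surely.

For the data $(X_0^i,W^i,W^0)$, we have $Y^i=X[\pi]$ and $\bar X^i=X[\mu]$. Let
$w^i$ be the corresponding weight, and set
\[
D=\frac1N\sum_{i=1}^N|Y^i-\bar X^i|^\alpha,\qquad
H=\frac{2^\alpha C}N\sum_{i=1}^N(w^i)^\ell,\qquad
\eta=\Wb(\bar\pi,\mu)^\alpha .
\]
Since $\Wb(\pi,\mu)^\alpha\le2^\alpha(D+\eta)$, the average of \eqref{eq:key}
over $i$ gives the hypothesis of Lemma~\ref{lem:gron} in the filtration $\F$,
with $\E\sup_tH_t$ bounded in $N$. Hence $\sup_t\Wa(\pi_t,\mu_t)\to0$ in
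probability.

On $\{\tau^M>t_1\}$, the compact set $\{\mu_t:t\le t_1\}$ lies at a positive
random distance $r$ from the complement of $\Lambda^M$. If moreover
$\sup_t\Wa(\pi_t,\mu_t)<r\wedge\delta$, neither of the two disjoint events in
the statement occurs. The upper limit of the sum of their probabilities is thus
at most $\PP(\tau^M\le t_1<\tau)$, which vanishes as $M\to\infty$.
\end{proof}

\section{Some simple explicit counterexamples}\label{sec:counter}

The three examples below satisfy Assumptions \ref{assu:f}--\ref{assu:tilde} and
have initial conditions with moments of all orders. Each therefore contradicts
\cite[Proposition 14]{GM} as printed. The first and third are in the spirit of
\cite{Sch}. Throughout, $p=T=1$, $s=0$, $\tilde\sigma=0$ and
$\mathcal S=\emptyset$, and we write $h(r)=\min(1,\max(r,0))$.

\subsection{Two solutions without (B.4)}

Take $d=2$, $x=(y,z)$, $f(x)=y$, $a=0$ and
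\[
\tilde b(x,\mu)=\big(h(e^z\mu(f)),\,0\big).
\]
This drift is bounded, locally Lipschitz, and $1$-Lipschitz in $x$. So (A.1),
(B.1), (B.2) and (B.3) hold. Let $X_0=(0,Z_0)$ with $\PP(Z_0\ge z)=e^{-z/2}$ for
$z\ge0$. For $g\in[0,1]$,
\[
\E h(e^{Z_0}g)=g+\int_g^1\sqrt{g/r}\,\dd r=2\sqrt g-g .
\]
The equation $g'=2\sqrt g-g$, $g(0)=0$, has the solutions $g=0$ and
$g(t)=4(1-e^{-t/2})^2$, both with values in $[0,1]$ for $t\le1$. For each of
them, $X_t=\big(\int_0^th(e^{Z_0}g(r))\,\dd r,\ Z_0\big)$ satisfies
$\mu_t(f)=g(t)$. We obtain two distinct strong solutions of \eqref{eq:SMD},
neither of which explodes.

\subsection{No solution without (B.3)}

Take $d=1$, $a=1$, $\tilde b=0$, $X_0$ standard Gaussian, and
$f'(x)=\jb x^{1+\varepsilon/2}$ with $\varepsilon>0$. Then (A.3), (B.1), (B.2)
and (B.4) hold, and (B.3) holds with $\varepsilon$ in place of $\theta=0$.
Equation \eqref{eq:SMD} reads $\dot X_t=f'(X_t)/G(\mu_t)$. The function
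$F(x)=\int_x^\infty\dd r/f'(r)$ is positive and tends to $0$ at $+\infty$, and a
solution on $[0,\rho]$ satisfies
\[
0<F(X_{\rho\wedge T})=F(X_0)-\int_0^{\rho\wedge T}\frac{\dd t}{G(\mu_t)}\,.
\]
The integral depends only on $\omega^0$, while $F(X_0)$ is below any given
positive number with positive $\PP^1$-probability. Hence $\rho=0$ almost surely.
But $\mu_0\in\Lambda^M$ for large $M$, so a solution up to the exit time
$\tau^M$ would have $\tau^M>0$ by continuity.

\subsection{Optimality of the exponent in (B.3)}

Fix $\theta\ge0$ and $\varepsilon>0$. Take $d=2$, $f(y,z)=y$, $a(r)=r$ and
\[
\tilde b(y,z)=\big(h(\jb z^{\theta+\varepsilon}y)-|y|^\theta y,\ -|z|^\theta z\big).
\]
Then (B.2) holds if $\theta=0$, and (B.2') holds with $q=\theta+2$ if
$\theta>0$. As $\tilde b\in\Lip(\theta+\varepsilon)$, all the assumptions are
satisfied, except that (B.3) has exponent $\theta+\varepsilon$. Let
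$X_0=(0,Z_0)$ with $\PP(Z_0\ge z)=\exp(-\ln^2z)$ for $z\ge1$. Equation
\eqref{eq:SMD} reads $\dot Z=-Z^{1+\theta}$ and
\begin{equation}\label{eq:ex}
\dot Y=h(\jb Z^{\theta+\varepsilon}Y)-|Y|^\theta Y+g,\qquad Y_0=0,
\end{equation}
with $g(t)=\E Y_t$. One solution is $Y=0$. Let us construct another.

For a given measurable $g$ with $0\le g(t)\le e^t-1$, the solution $Y^g$ of
\eqref{eq:ex} satisfies the same bounds. The map $\Psi(g)=\E Y^g$ is
nondecreasing, by comparison for scalar equations. It is also continuous under
pointwise convergence, by Gronwall's lemma and dominated convergence. It is
therefore enough to show that $\Psi(g_0)\ge g_0$ for some nonzero $g_0$, since
the iterates $\Psi^n(g_0)$ then increase to a nonzero fixed point.

Let $\zeta=1/\theta$ if $\theta>0$ and $\zeta=2/\varepsilon$ if $\theta=0$, and
define $\gamma>0$ by $\zeta(\theta+\varepsilon)=1+2\gamma$. Take
$g_0(t)=\exp(-t^{-\gamma})\mathbf 1_{t\le t_0}$ with $t_0$ small, write
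$Y=Y^{g_0}$, and fix $0<t\le t_0$. We have
$Z_t=(Z_0^{-\theta}+\theta t)^{-1/\theta}$, or $Z_t=e^{-t}Z_0$ if $\theta=0$. So
on the event $\{Z_0\ge t^{-\zeta}\}$,
\[
\jb Z^{\theta+\varepsilon}\ge\lambda:=c\,t^{-1-2\gamma}\qquad\text{on }[0,t],
\]
where $c>0$ depends only on $\theta$ and $\varepsilon$. For small $t_0$ we have
$\lambda\ge2$ and $Y\le\frac12$ on $[0,t]$. Then
$Y^{1+\theta}\le Y\le\frac12h(\lambda Y)$, so that
$\dot Y\ge\frac12h(\lambda Y)+g_0$ on $[0,t]$. In particular
$Y_{t/2}\ge\frac t4g_0(t/4)$. If $Y_t<1/\lambda$, then $\dot Y\ge\lambda Y/2$ on
$[t/2,t]$, whence
\[
Y_t\ge\tfrac t4\exp\big(\tfrac c4t^{-2\gamma}-(t/4)^{-\gamma}\big)>\tfrac12
\]
for small $t_0$, a contradiction. Thus $Y_t\ge1/\lambda$ on this event, and
\[
\Psi(g_0)(t)\ge c^{-1}t^{1+2\gamma}\exp(-\zeta^2\ln^2t)\ge g_0(t)
\]
for small $t_0$. For $t>t_0$ the inequality is trivial. Uniqueness therefore
fails for every $\theta\ge0$ and every $\varepsilon>0$.

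\section{Appendix}

\subsection{Proof of Lemma \ref{lem:uv}}

\begin{proof}
If $g\in\Lip(\alpha-1)$, Hölder's inequality along an optimal coupling gives
\[
|\mu(g)-\nu(g)|\le C\big(1+m_\alpha(\mu)+m_\alpha(\nu)\big)^{1-1/\alpha}\,\Wa(\mu,\nu).
\]
So $\mu\mapsto\mu(g)$ is bounded and Lipschitz on bounded subsets of $\Pa$.

This applies to the entries of $f$, of $\na f^T\na f$ and of
$Q_j=\na f^T(\na^2f_j)\na f$. Under (A.1) they are polynomials of degree at most
$2$. Under (A.2) they are bounded and Lipschitz. Under (A.3), we use that a
function of $\Lip(r)$ is $O(\jb x^{r+1})$, so that
$\Lip(r)\cdot\Lip(r')\subset\Lip(r+r'+1)$. The three exponents are then
$\alpha_1$, $2\alpha_2+1$ and $2\alpha_2+\alpha_3+2$, all at most $\alpha-1$.

It follows that $\Lambda^M$ is open, and that
$|\na f|^2=\operatorname{tr}(\na f^T\na f)\le C\jb x^\alpha$. Finally,
$\mu(\sigma\sigma^T:\na^2f_j)=v(\mu)v(\mu)^T:\mu(Q_j)$. By Cramer's rule, the
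entries of $v$ and $u$ are thus polynomials in $1/\det G(\mu)$ and in the
entries of $G(\mu)$, $\mu(Q_j)$, $a(\mu(f))$ and $s(\mu(f))$. All of these are
bounded and Lipschitz on $\Lambda^M$, by the above and
Assumption~\ref{assu:as}.
\end{proof}

\end{document}
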